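\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{terminology}[theorem]{Terminology}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Enc}{Enc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Collision-resistant hashing from the hardness of refuting random $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if random $3$-SAT formulas with $n^{1.4+\epsilon}$ constraints cannot be refuted in polynomial time, then collision-resistant hash functions exist. An analogous statement holds for every odd $K$. At every lower polynomial density, we show that one-way functions exist unless the exponent of the known subexponential refutation algorithms can be improved. Hence these refutation assumptions imply hardness of learning even with membership queries. The same technique gives collision-resistant hashing and private information retrieval from sparse parity with noise.
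\end{abstract}

\section{Introduction}
A PAC learner \cite{Val84} may return any efficiently computable hypothesis. Because of this freedom, lower bounds on learning usually start from average-case assumptions, and these come in two kinds. The first kind is cryptographic \cite{GGM86,KV89}. The second asserts that it is hard to refute random constraint satisfaction problems \cite{DLS14}. In particular, Daniely and Shalev-Shwartz \cite{DS14} derived the hardness of learning DNFs, and of many other classes, from the hardness of refuting random $K$-SAT formulas.

The two kinds look very different. A cryptographic assumption comes with an efficient way to generate hard instances together with their solutions. A refutation algorithm must be correct on {\em every} satisfiable formula, so refutation might be hard only because of satisfiable formulas that nobody can generate. This is an instance of the gap between errorless and error-prone average-case hardness \cite{HS22}. It also limits the results on learning. The hard example distribution in \cite{DS14} is built from an unknown satisfiable formula, and the reduction cannot answer membership queries.

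This paper asks whether the hardness of refuting random $K$-SAT is itself a cryptographic assumption. Close to the limits of the known algorithms, the answer is positive. We show:
\begin{enumerate}
\item If refuting random $3$-SAT with $n^{1.4+\epsilon}$ constraints is hard, then collision-resistant hash functions exist.
\item If, for some odd $K$ and some polynomial density, the known subexponential refutation algorithms have the optimal exponent, then one-way functions exist.
\item Under either assumption, learning circuits is hard even under the uniform distribution and with membership queries.
\item Sparse parity with inverse polynomial noise, in a suitable range of parameters, implies collision-resistant hashing and single-server private information retrieval.
\end{enumerate}
We know of no earlier complete derivation of one-way functions from the hardness of refuting random $K$-SAT with constant $K$ (see section \ref{sec:related}).

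\subsection{The random $K$-SAT assumption}
Consider a random $K$-SAT formula with $n$ variables and $n^d$ constraints, where $1<d<K/2$. It is unsatisfiable w.h.p. A refutation algorithm has to recognize this for most formulas, while accepting all the satisfiable ones (see section \ref{sec:CSP}). Raghavendra, Rao and Schramm \cite{RRS17} do so in time $2^{n^{\alpha+o(1)}}$, where
\[
\alpha=\frac{K-2d}{K-2}~.
\]
This exponent is optimal for sum-of-squares algorithms \cite{KMOW17}.

\begin{terminology}
Random $K$-SAT with $n^d$ constraints is {\em hard} if no polynomial time randomized algorithm refutes it for infinitely many $n$. It is {\em $2^{n^\theta}$-hard} if the same is true for time $2^{O(n^\theta)}$.
\end{terminology}

The assumption of \cite{DS14} is hardness with $n^{f(K)}$ constraints for some $f(K)=\omega(1)$. The evidence offered there supports $f(K)=K/2-\epsilon$. Our assumptions concern a single value of $K$, but for this value they ask for more: either a high density or a subexponential lower bound. We do not obtain one-way functions from polynomial hardness with a slowly growing $f$.

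\subsection{Results}
Throughout, $K\ge 3$ is odd and $d\in(1,K/2)$ is rational. Let
\[
d_K=\frac K2-\frac{K-2}{2K+4}~,\qquad
\alpha^*=\alpha-\frac{1-\alpha}{K+1}=\frac{(K+2)\alpha-1}{K+1}~.
\]
Note that $d_3=1.4$, that $\alpha^*<\alpha$, and that $\alpha^*<0$ exactly when $d>d_K$.

\medskip\noindent{\bf Collision-resistant hashing.} Our main result needs only polynomial hardness.
\begin{theorem}\label{thm:crh}
If random $K$-SAT with $n^d$ constraints is hard for some odd $K$ and some $d>d_K$, then collision-resistant hash functions exist.
\end{theorem}
The hash function is explicit. Its key is a random hypergraph with some additional random strings, and nothing is planted in it.

\medskip\noindent{\bf One-way functions at every density.} The second result covers all the remaining values of $d$.
\begin{theorem}\label{thm:owf}
Let $K$ be odd and $1<d\le d_K$. If random $K$-SAT with $n^d$ constraints is $2^{n^\theta}$-hard for some $\theta>\alpha^*$, then one-way functions exist.
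\end{theorem}
For example, $3$-SAT with $n^{1+\epsilon}$ constraints has $\alpha=1-2\epsilon$ and $\alpha^*=1-2.5\epsilon$. Thus, in a world without one-way functions, the sum-of-squares exponent can be beaten at every polynomial density, for infinitely many $n$.

\begin{remark}
Both reductions are uniform. They also apply to circuits, in which case the resulting primitives are secure against circuits.
\end{remark}

\noindent{\bf Additional results.} Collision-resistant hashing implies one-way functions, and these imply pseudorandom functions \cite{HILL99,GGM86}. This gives the following.
\begin{corollary}
Under the assumption of theorem \ref{thm:crh} or of theorem \ref{thm:owf}, polynomial size circuits cannot be efficiently learned, even under the uniform distribution and with membership queries.
\end{corollary}
If one-way functions secure against circuits exist, then DNFs are learnable with membership queries only if they are learnable without them \cite{AK95,Rom90}. Since $d_K\le K/2-1/10$, theorem \ref{thm:crh} and the main theorem of \cite{DS14} yield:
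\begin{corollary}
If random $K$-SAT with $n^{K/2-1/20}$ constraints is hard for circuits for every $K\ge3$, then DNFs cannot be efficiently learned even with membership queries.
\end{corollary}

Our construction also applies to {\em sparse parity with noise} \cite{Ale03,ABW10}. Here we are given $\lceil n^d\rceil$ random $K$-tuples of distinct variables. Each is labeled by the product of its variables under a hidden uniform $\psi\in\{\pm1\}^n$, and each label is flipped independently w.p. $n^{-\nu}$. The {\em $(K,d,\nu)$-sparse LPN assumption} says that polynomial size circuits distinguish these labels from uniform ones only with advantage $o(1)$.
\begin{theorem}\label{thm:lpn}
Suppose that the $(K,d,\nu)$-sparse LPN assumption holds for some odd $K$ and $\nu>\alpha$. Then:
\begin{enumerate}
\item Collision-resistant hash functions exist.
\item For some $\delta>0$ there is a one-round single-server private information retrieval protocol for $U$-bit databases, with communication $O(U^{1-\delta})$ and with correctness and privacy errors $o(1)$.
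\end{enumerate}
\end{theorem}

\subsection{Related work}\label{sec:related}
Feige \cite{Fei02} introduced the refutation assumption, along with the reduction from SAT to XOR that we use. Feige, Kim and Ofek \cite{FKO06} showed that random $3$-SAT formulas with $O(n^{1.4})$ constraints have polynomial size witnesses of unsatisfiability, made of a spectral bound and many nearly disjoint even covers. See \cite{GKM22} for other arities. The witnesses in the proof of theorem \ref{thm:crh} are theirs. Our contribution is a compressing function in which {\em any} collision yields the covers for such a witness.

The closest cryptographic work is by Applebaum, Barak and Wigderson \cite{ABW10}. Building on \cite{FKO06}, they use a planted even cover as a secret key, and obtain public-key encryption from $3$-sparse parity with about $n^{1.4}$ equations and noise $n^{-0.2}$. Their assumption concerns an efficiently samplable planted distribution, which a refutation assumption does not supply.

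Collision-resistant hashing is known from the hardness of finding short codewords \cite{AHIKV17} and from strong forms of dense parity with noise \cite{BLVW19,YZWGL19}. Dao and Jain \cite{DJ24} observed that for sparse parity the natural linear hash compresses only at parameters where the assumption is false, and they introduced a new assumption in its place. Theorem \ref{thm:lpn} uses sparse parity itself.

Our walk runs on a variant of the Kikuchi graph \cite{WAM19}, whose connection to even covers was developed in \cite{GKM22,HKM23}. The proof of theorem \ref{thm:owf} uses the preimage sampler of Impagliazzo and Luby \cite{IL89}, in the spirit of Ostrovsky's theorem on statistical zero knowledge \cite{Ost91}.

In learning theory, several later works replaced refutation assumptions by cryptographic ones, such as local pseudorandom generators \cite{DV21} and, for decision trees, subexponential LWE \cite{Var26}. The 2014 version of \cite{DS14} also states that agnostically learning parities is hard under the uniform distribution. By \cite{FGKP06}, this would imply hardness of parity with noise, and so lead to one-way functions. However, the reduction from \cite{FGKP06} that is invoked for that statement starts from DNFs under the uniform distribution, and the distribution built in \cite{DS14} is not uniform. We do not see how to complete this step, and we do not use it.

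\section{Preliminaries}
All estimates are for large enough $n$, with $K$ and $d$ fixed. Logarithms are in base $2$. We ignore the exponentially small error involved in sampling from finite sets with fair coins.

\subsection{Cryptographic primitives}
A {\em collision-resistant hash function} consists of an efficient algorithm that samples a key $\kappa$ given $1^n$, and an efficiently computable map $F_\kappa$ whose output is at most half as long as its input. We require that every efficient algorithm, given $\kappa$, finds $x\ne x'$ with $F_\kappa(x)=F_\kappa(x')$ only with probability $n^{-\omega(1)}$.

A family $G_\lambda$ of functions, computable and with inputs samplable in time $\poly(\lambda)$, is {\em weakly one-way} if for some constant $C$ every $\poly(\lambda)$ time algorithm fails to invert it w.p. $\ge\lambda^{-C}$, for all large $\lambda$. Such a family implies a one-way function \cite{Yao82}.

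In {\em private information retrieval}, a client sends a query that depends on an index $i$, and recovers the $i$-th bit of the server's database from the answer. The privacy error is $o(1)$ if polynomial size circuits distinguish the queries for any two indices only with advantage $o(1)$.

\subsection{Random formulas and hypergraphs}\label{sec:CSP}
A {\em constraint} is an ordered $K$-tuple of distinct variables, each with a sign. A random formula has $\lceil n^d\rceil$ independent uniform constraints. An algorithm {\em refutes} on a set of input lengths if, for these lengths:
\begin{itemize}
\item On every satisfiable formula it answers ``satisfiable'' w.p. $\ge\frac34$.
\item On a $1-o(1)$ fraction of the random formulas it answers ``random'' w.p. $\ge\frac34$.
\end{itemize}
By Markov's inequality, the second condition holds if the answer is ``random'' w.p. $1-o(1)$ over both the formula and the coins.

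We pass to a convenient subformula. Write
\[
K=2h+1,\quad N=\lfloor n/K\rfloor,\quad L=\lceil\log N\rceil,\quad D=\lfloor N^{d-1}/L\rfloor,\quad M=ND~.
\]
Fix disjoint sets $V_0,\ldots,V_{2h}$ of $N$ variables each, and call the members of $V_0$ {\em pivots}. For each pivot $v$, keep the first $D$ constraints whose tuple is in $\{v\}\times V_1\times\cdots\times V_{2h}$. In a random formula the expected number of such constraints is $\Omega(N^{d-1})$. By Chernoff's bound, there are enough for all pivots except with negligible probability. If there are not enough, our algorithms answer ``satisfiable''.

The $M$ tuples that we keep are the {\em edges} of a hypergraph $H$. Repeated tuples count as different edges. For a random formula, conditioned on there being enough constraints, the non-pivot variables of the edges and all the signs are independent and uniform. This is what we mean by a {\em random hypergraph} and {\em random signs}. It suffices to refute the subformula.

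For an edge $c$, let $s_c$ be the product of its $K$ signs. Given an assignment $\psi\in\{\pm1\}^n$, let $z_{c,j}\in\{\pm1\}$ be the value of the $j$-th literal of $c$, where $1$ means true. Let
\[
z_c=\prod_{j=0}^{2h}z_{c,j}=s_c\prod_{i\in c}\psi_i~.
\]
We call $c$ {\em noisy} for $\psi$ if $z_c=-1$. For a set $W$ of edges, let $\partial W$ be the set of variables that occur in an odd number of them. Then
\begin{equation}\label{eq:parity}
\prod_{c\in W}z_c=\prod_{c\in W}s_c\cdot\prod_{i\in\partial W}\psi_i~.
\end{equation}
An {\em even cover} is a nonempty set $C$ of edges with $\partial C=\emptyset$. It is {\em inconsistent} if $\prod_{c\in C}s_c=-1$. By (\ref{eq:parity}), an inconsistent cover contains a noisy edge for every $\psi$.

\section{Proof of theorem \ref{thm:crh}}
\subsection{An overview}
Take $K=3$ and $d$ slightly above $1.4$. A spectral computation certifies that, for any satisfying assignment, the fraction of noisy edges is below $n^{-0.2}$. So the formula is refuted if we exhibit many inconsistent covers that no such small set of edges can hit. This calls for covers with fewer than $n^{0.2}$ edges. We want to extract them from a collision finder, and there are two obstacles.

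\subsubsection*{Making the map compress}
The obvious hash sends a set $W$ of $k$ edges to $\partial W$, so that a collision gives an even cover. But for a typical small $W$ almost nothing cancels. The map compresses only when $k$ is about $n^{0.8}$, which is far too large.

We therefore use only sets $W$ in which almost everything cancels. We maintain a small set $S$ of variables and go over the pivots. Occasionally, a pivot has two edges that together replace two variables of $S$ by two new ones. We then read an input bit to decide whether to make this move. The size of $S$ never changes, while the number of bits read keeps growing. When $|S|$ is slightly above $n^{\alpha}$, the walk reads many more bits than are needed to write down its final state. Two walks with the same endpoints differ by a short even cover.

\subsubsection*{Making every collision useful}
One cover refutes nothing. Calling the collision finder many times need not help, since all of its covers may pass through the same few edges.

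We build the required spread into the hash function. The input is encoded by an error correcting code, and each symbol drives a separate walk. The function shifts the codeword until no edge is used by many of the walks. Different inputs differ in most symbols, so a {\em single} collision gives many covers with small overlaps. The collision finder never sees the signs, so about half of these covers are inconsistent.

\subsection{From SAT to XOR with few noisy edges}
The following lemma combines Feige's reduction \cite{Fei02} with the Kikuchi matrices of \cite{WAM19}, reweighted as in \cite{HKM23}. Theorem \ref{thm:crh} uses only the case $a=0$.

\begin{lemma}\label{lem:xor}
Let $a\in[0,1)$ be rational and let $u=\lceil N^a\rceil$. There are $\eta=N^{(h-d-(h-1)a)/2+o(1)}$ and a test running in time $N^{O(u)}$ with the following properties. For every $H$, the test accepts w.p. $1-o(1)$ over random signs. If it accepts, then every satisfying assignment has at most $\eta M$ noisy edges.
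\end{lemma}
We use the following bound.
\begin{theorem}[\cite{Tro12}]\label{thm:tropp}
Let $Y_c$ be real $R\times R$ matrices with $\|\sum_cY_cY_c^\top\|\le\sigma^2$ and $\|\sum_cY_c^\top Y_c\|\le\sigma^2$. For independent uniform signs $\xi_c$, we have $\Pr\left(\|\sum_c\xi_cY_c\|\ge t\right)\le2Re^{-t^2/(2\sigma^2)}$.
\end{theorem}

\begin{proof}[Proof of lemma \ref{lem:xor}]
For $T\subseteq\{0,\ldots,2h\}$ let $Z_T=\sum_c\prod_{j\in T}z_{c,j}$. A satisfied constraint has $\prod_j(1-z_{c,j})=0$. Expand this product and sum over $c$. Since $K$ is odd, every satisfying assignment has
\[
2\cdot\#\{\text{noisy edges}\}=\sum_c(1-z_c)\le\sum_{0<|T|<K}|Z_T|~.
\]
It remains to certify a bound on each of these $|Z_T|$ that holds for all assignments.

Fix $T$ and $j_0\notin T$. Split the other $2h$ positions into sets $P,P'$ of size $h$. A {\em row} is a subset of $\bigcup_{j\ne j_0}V_j$ with $u$ variables in $V_j$ for $j\in P$, and $u-1$ variables in $V_j$ for $j\in P'$. {\em Columns} are defined with $P$ and $P'$ exchanged. There are $R\le N^{2hu}$ of each.

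Let $A_c(S,S')=1$ if $S\sd S'$ consists of the $2h$ variables of $c$ outside $V_{j_0}$, and let $A_c(S,S')=0$ otherwise. The matrix $A_c$ has at most one nonzero entry in each row and column. It has $\rho R$ nonzero entries in total, where
\[
\rho=\left(\frac uN\right)^h\left(1-\frac{u-1}{N}\right)^h~.
\]
Let $\xi_c$ be the product of the signs of $c$ in the positions $T$, and let $y_S=\prod_{j\in T}\prod_{i\in S\cap V_j}\psi_i$. Then
\[
\sum_{S,S'}y_Sy_{S'}\sum_c\xi_cA_c(S,S')=\rho R\cdot Z_T~.
\]
Let $\Gamma=\rho M I+\sum_cA_cA_c^\top$ and $\Gamma'=\rho MI+\sum_cA_c^\top A_c$. Both are diagonal, with trace $2\rho MR$. Put $Y_c=\Gamma^{-1/2}A_c\Gamma'^{-1/2}$. The last identity gives
\[
|Z_T|\le2M\Big\|\sum_c\xi_cY_c\Big\|~,
\]
and the right hand side does not depend on $\psi$.

Since $\Gamma'\succeq\rho MI$ and $\sum_cA_cA_c^\top\preceq\Gamma$, we have $\sum_cY_cY_c^\top\preceq I/(\rho M)$. The same holds for $\sum_cY_c^\top Y_c$. For random signs the $\xi_c$ are independent and uniform, as $T\neq\emptyset$. By theorem \ref{thm:tropp}, the norm is $O\big(\sqrt{uL/(\rho M)}\big)$ w.p. $1-o(1)$. The test checks this bound for every $T$. The lemma follows, as $uL/(\rho M)=N^{h-d-(h-1)a+o(1)}$.
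\end{proof}

\subsection{From hypergraphs to walks}\label{sec:walk}
For an integer $\ell$, let
\[
p=\frac\ell N~,\qquad\mu=ND^2p^{2h}=\ell\cdot D^2p^{K-2}~,\qquad k=\lfloor\mu/16\rfloor~.
\]
Unless stated otherwise, $\ell$ is the least positive integer with $\mu\ge L^5\ell$. Then both $\ell$ and $\mu$ are $N^{\alpha+o(1)}$. Since $h-d=((K-2)\alpha-1)/2$, the parameter $\eta$ of lemma \ref{lem:xor} satisfies
\begin{equation}\label{eq:etamu}
\eta\mu=N^{\frac{(K+1)\alpha^*-(K-3)a}{4}+o(1)}~.
\end{equation}

A {\em state} is a set of non-pivot variables with exactly $\ell$ variables in each of $V_1,\ldots,V_{2h}$. Let $\Omega$ be the set of states. A state can be written with $2h\ell L$ bits.

Let $\bar c$ be the set of non-pivot variables of an edge $c$. We say that $c$ is {\em left} at $S$ if $S\cap\bar c$ consists exactly of the variables of $c$ in $V_1,\ldots,V_h$. It is {\em right} at $S$ if $S\cap\bar c$ consists exactly of those in $V_{h+1},\ldots,V_{2h}$.

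A pivot $v$ is {\em ready} at $S$ if exactly one of its $D$ edges, $c$, is left and exactly one, $c'$, is right. In that case, $S'=S\sd\bar c\sd\bar c'$ is obtained from $S$ by replacing one variable in each $V_j$, so it is a state. We say that $v$ is {\em active} at $S$, with edges $c,c'$, if it is ready both at $S$ and at $S'$. Define $\sigma_v(S)=S'$ if $v$ is active at $S$, and $\sigma_v(S)=S$ otherwise.

A {\em walk} is specified by a starting state, a {\em schedule} $(v_1,\ldots,v_N)\in V_0^N$ and a sequence of bits. At step $t$, if $v_t$ is active at the current state, the walk reads the next bit. If that bit is $1$, it applies $\sigma_{v_t}$, and we say that it {\em uses} the two edges. In all other cases it stays in place.

Let $W$ be the set of edges used an odd number of times. The two edges of a move share their pivot. Hence a walk from $S$ to $S_{\rm end}$ has
\begin{equation}\label{eq:boundary}
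\partial W=S\sd S_{\rm end}~.
\end{equation}
A step is {\em fresh} if its pivot appears only once in the schedule. A walk is {\em long} if it reads a bit in at least $k$ fresh steps.

\begin{lemma}\label{lem:walk}
For any choice of $\ell$ with $\ell=o(N)$ and $\mu=o(N)$, the following hold.
\begin{enumerate}
\item For every $H$, the map $\sigma_v$ is an involution. If $v$ is active at $S$, then it is active at $\sigma_v(S)$ with the same two edges.
\item Fix $H$ and an edge $c$ with pivot $v$. For a uniform state $S$, the probability that $v$ is active at $S$, with $c$ as one of its two edges, is at most $2\mu/M$.
\item Fix $S$ and $v$. Over the random choice of the edges of $v$, it is active at $S$ w.p. $\ge\mu/(2N)$.
\item Fix a starting state and a schedule with at least $N/4$ fresh steps. For random $H$ and uniform bits, the walk is long w.p. $\ge1-e^{-\mu/64}$.
\end{enumerate}
\end{lemma}
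\begin{proof}
(1) At $S'$ the edge $c$ is right and $c'$ is left. As $v$ is ready at $S'$, there are no other such edges. So the move from $S'$ leads back to $S$, where $v$ is ready.

(2) There are fewer than $2D$ ways to choose the other edge and to decide which of the two is left. Each choice requires $S$ to contain a specified variable from each of $V_1,\ldots,V_{2h}$. So the probability is at most $2Dp^{2h}=2\mu/M$.

(3) At any fixed state, a random edge is left w.p. $q=(p(1-p))^h$, and right with the same probability. For an ordered pair $c\ne c'$ of edges of $v$, consider the event that $c$ is left at $S$, $c'$ is right at $S$, and no other edge of $v$ is left or right at $S$ or at $S'$. These events are disjoint, and each has probability at least $q^2(1-4Dq)$. We have $Dq\le\sqrt{\mu/N}=o(1)$, $p=o(1)$ and $D\to\infty$. Hence the total is at least $(1-o(1))D^2p^{2h}\ge\mu/(2N)$.

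(4) Reveal the edges of a pivot when it first appears in the schedule. By (3), at each fresh step a bit is read w.p. $\ge\mu/(2N)$, conditioned on the past. So the number of such steps dominates a binomial variable with mean at least $\mu/8$. Apply Chernoff's bound.
\end{proof}

\subsection{From walks to a hash function}
In this subsection the schedule lists every pivot once, in a fixed order. A walk is driven by a string of $k$ bits, followed by zeros. It uses at most $2k$ edges, and it is long if and only if it reads the whole string.

Let $r=2\lfloor M/(2\mu)\rfloor$, so that $r=N^{d-\alpha+o(1)}\le2^k$. Let
\[
\Enc:\{0,1\}^{kr/2}\to(\{0,1\}^k)^r
\]
be the Reed--Solomon code of rate $\frac12$ over $\mathbb F_{2^k}$. Distinct codewords differ in more than $r/2$ symbols.

A {\em trial} is a list of $r$ independent uniform pairs $(S_j,y_j)\in\Omega\times\{0,1\}^k$. Given an input $x$, it defines $r$ walks. The $j$-th starts at $S_j$ and is driven by $\Enc(x)_j\oplus y_j$. The trial is {\em good for $x$} if at most $r/8$ of these walks are not long, and no edge is used by more than $L^2$ of them.

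A {\em basic key} $\kappa$ consists of a random hypergraph $H$ and $kr$ independent trials. The value $F_\kappa(x)$ is the index of the first trial that is good for $x$, together with the final states of its $r$ walks. If no trial is good, the value is $0$. This is computable in polynomial time and fits in $K\ell Lr$ bits.

Our hash function $F$ is the concatenation of $F_{\kappa_1}(x),\ldots,F_{\kappa_{L^2}}(x)$ for $L^2$ independent basic keys. Since $k\ge\ell L^5/17$, it maps $kr/2$ bits to $K\ell L^3r\le kr/4$ bits.

Call a basic key {\em complete} if every $x$ has a good trial. The next lemma follows Lautemann's argument of covering by random shifts \cite{Lau83}.

\begin{lemma}\label{lem:complete}
A basic key is complete w.p. $1-n^{-\omega(1)}$.
\end{lemma}
\begin{proof}
A walk driven by $k$ uniform bits agrees with a walk driven by an unlimited sequence of uniform bits until the $k$-th bit has been acted on. After that it does not move. So, by lemma \ref{lem:walk}(4) and Markov's inequality, all but a $32e^{-\mu/64}$ fraction of the hypergraphs have the following property: a walk with a uniform start and a uniform string fails to be long w.p. $\le\frac1{32}$.

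Fix such an $H$ and an input $x$. In a random trial, the $r$ walks are independent, with uniform starts and uniform strings. By Markov's inequality, more than $r/8$ of them fail to be long w.p. $\le\frac14$.

By lemma \ref{lem:walk}(1), the state of the unlimited walk is uniform at every step. Hence, by lemma \ref{lem:walk}(2), each walk uses a given edge w.p. $\le2\mu/M\le2/r$. The probability that some edge is used by more than $L^2$ walks is thus at most
\[
M\binom{r}{L^2}\left(\frac2r\right)^{L^2}\le\frac{M2^{L^2}}{(L^2)!}=o(1)~.
\]
So each trial is good for $x$ w.p. $\ge\frac12$. By a union bound, the probability that some $x$ has no good trial is at most $2^{kr/2}\cdot2^{-kr}$.
\end{proof}

\subsection{From collisions to even covers}
A {\em spread family} in $H$ is a list of at least $r/4$ even covers, each with at most $4k$ edges, in which no edge belongs to more than $2L^2$ covers. This can be verified in polynomial time.

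\begin{lemma}\label{lem:collision}
Given a complete basic key $\kappa$ and any $x\ne x'$ with $F_\kappa(x)=F_\kappa(x')$, a spread family in its hypergraph can be computed in polynomial time.
\end{lemma}
\begin{proof}
Both inputs select the same trial, which is good for both. Let $W_j$ and $W'_j$ be the edge sets of their $j$-th walks. The driving strings differ for more than $r/2$ indices $j$. For at least $r/4$ of these, both walks are long. For each such $j$, put $C_j=W_j\sd W'_j$.

The two walks have the same start and the same end, so $\partial C_j=\emptyset$ by (\ref{eq:boundary}). Consider the first bit in which their strings differ. Both walks read it, and they do so at the same pivot $v$. Exactly one of them moves there. As $v$ appears only once in the schedule, $C_j$ contains the two edges of that move. So $C_j$ is an even cover, and $|C_j|\le4k$. Finally, every edge lies in at most $L^2$ of the sets $W_j$ and at most $L^2$ of the sets $W'_j$.
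\end{proof}

A collision finder may succeed on only a small fraction of the keys. The concatenation takes care of this, by the usual amplification argument \cite{Yao82,CRSTVW07}.

\begin{lemma}\label{lem:amplify}
If $F$ is not collision-resistant, then there is a polynomial time algorithm that, for infinitely many $n$, finds a spread family in a random hypergraph w.p. $1-o(1)$.
\end{lemma}
\begin{proof}
Suppose that $\mathcal A$ finds a collision w.p. $\ge\epsilon=n^{-C}$ for infinitely many $n$, and consider such an $n$. Call a run {\em successful} if $\mathcal A$ finds a collision and all the basic keys are complete. By lemma \ref{lem:complete}, a run is successful w.p. $\ge\epsilon/2$.

Let $B_i$ be the set of hypergraphs $H$ such that, conditioned on the $i$-th hypergraph being $H$, the success probability is below $\epsilon/(4L^2)$. If every $B_i$ had measure above $L^{-1/2}$, the overall success probability would be at most
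\[
\left(1-L^{-1/2}\right)^{L^2}+L^2\cdot\frac{\epsilon}{4L^2}<\frac\epsilon2~.
\]
Hence some $B_i$ has measure at most $L^{-1/2}$.

Given $H$, do the following $\lceil4nL^2/\epsilon\rceil$ times for each $i$. Place $H$ in the $i$-th basic key, sample everything else, and run $\mathcal A$. Then apply the procedure of lemma \ref{lem:collision} to the $i$-th key, and check whether the result is a spread family. A collision of $F$ is a collision of $F_{\kappa_i}$. So if $H\notin B_i$, a spread family is found w.p. $\ge1-e^{-n}$.
\end{proof}

\subsection{Wrapping up}
Let $d>d_K$, and suppose that $F$ is not collision-resistant. Consider the following algorithm.
\begin{enumerate}
\item Pass to the subformula of section \ref{sec:CSP}, and run the test of lemma \ref{lem:xor} with $a=0$.
\item Run the algorithm of lemma \ref{lem:amplify} on its hypergraph $H$.
\item Answer ``random'' if the test accepted and a spread family with at least $r/16$ inconsistent covers was found. Otherwise answer ``satisfiable''.
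\end{enumerate}

Suppose that the formula is satisfiable and that the test accepts. A satisfying assignment has at most $\eta M$ noisy edges, and every inconsistent cover contains one of them. So a spread family has at most
\[
2L^2\eta M=2L^2\eta\mu\cdot\frac M\mu
\]
inconsistent covers. Since $\alpha^*<0$, equation (\ref{eq:etamu}) shows that this is $o(r)$. Therefore the algorithm always answers ``satisfiable'' on satisfiable formulas.

Now let the formula be random, and let $n$ be one of the lengths from lemma \ref{lem:amplify}. W.p. $1-o(1)$ the test accepts and we find a spread family, with $r'\ge r/4$ covers. The family is independent of the signs. Over the signs, each cover is inconsistent w.p. $\frac12$, and these events are independent for any two covers that differ as sets. Each cover appears at most $2L^2$ times in the list. So the number of inconsistent covers has mean $r'/2$ and variance at most $r'L^2/2$. By Chebyshev's inequality, it is at least $r'/4\ge r/16$, except w.p. $\le 8L^2/r'=o(1)$.

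Hence the algorithm refutes in polynomial time for infinitely many $n$, contrary to the assumption. \qed

\section{Proof of theorem \ref{thm:owf}}
When $d\le d_K$, a walk may use many noisy edges, and the counting argument above fails. We show that for a satisfiable formula, the endpoints of a {\em random} walk still carry a little information about its sign. For a random formula they carry much less. An inverter lets us tell the two cases apart.

Decreasing $\theta$ only weakens the assumption, so let $\theta$ be rational with $\alpha^*<\theta<\alpha$. We use lemma \ref{lem:xor} with $a=\alpha^*\ge0$. By (\ref{eq:etamu}), $\eta\mu=N^{\alpha^*+o(1)}$.

Let $\omega=(\pi,S,y)$ consist of a uniform schedule $\pi\in V_0^N$, a uniform state $S$ and $N$ uniform bits $y$. Let $W(\omega)$ and $S_{\rm end}$ be the edge set and the final state of the corresponding walk. Define
\[
f_H(\omega)=(\pi,S,S_{\rm end})~,\qquad s(\omega)=\prod_{c\in W(\omega)}s_c~.
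\]
Let $\omega'$ be a uniform preimage of $f_H(\omega)$. For a fixed formula, put
\[
Q=\E\left[s(\omega)s(\omega')\right]=\E\left[\big(\E[s(\omega)\mid f_H(\omega)]\big)^2\right]~.
\]

\subsection{Separating satisfiable from random formulas}
\begin{lemma}\label{lem:Qsat}
For every hypergraph and all signs, if some assignment has at most $\eta M$ noisy edges, then $Q\ge e^{-8\eta\mu}$.
\end{lemma}
\begin{proof}
Let $\psi$ be such an assignment. For a pivot $v$, define an $\Omega\times\Omega$ matrix $P_v$ as follows. If $v$ is active at $S$ with edges $c,c'$, then $P_v(S,\sigma_v(S))=z_cz_{c'}$. If it is not active at $S$, then $P_v(S,S)=1$. All other entries are $0$. By lemma \ref{lem:walk}(1), $P_v$ is symmetric and $P_v^2=I$. Hence
\[
B=\frac1N\sum_{v\in V_0}\frac{I+P_v}{2}
\]
is positive semidefinite.

Let $\mathbf e$ be the constant unit vector. By lemma \ref{lem:walk}(2),
\[
\langle\mathbf e,B\mathbf e\rangle=1-\frac1N\sum_v\Pr_S\left(v\text{ is active at }S\text{ and }z_cz_{c'}=-1\right)\ge1-\frac{2\eta\mu}{N}~.
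\]
Applying Jensen's inequality to the eigenvalues of $B$, we get
\[
\E\prod_{c\in W(\omega)}z_c=\langle\mathbf e,B^N\mathbf e\rangle\ge\left(1-\frac{2\eta\mu}N\right)^N\ge e^{-4\eta\mu}~.
\]
By (\ref{eq:parity}) and (\ref{eq:boundary}), the product on the left is $s(\omega)$ times a $\pm1$ valued function of $f_H(\omega)$. The lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:Qrand}
For a random hypergraph with random signs, $\E Q\le e^{-\Omega(\mu)}$.
\end{lemma}
\begin{proof}
Averaging over the signs gives $\E Q=\Pr\left(W(\omega)=W(\omega')\right)$.

The expected number of fresh steps in a uniform schedule is at least $N/e$, and changing one entry changes this number by at most $2$. By McDiarmid's inequality, it is at least $N/4$ except w.p. $e^{-\Omega(N)}$. Since $\omega'$ is uniform, lemma \ref{lem:walk}(4) shows that its walk is long except w.p. $e^{-\Omega(\mu)}$.

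Now fix $H$, $\pi$ and $S$, and let $w$ be a set of edges. When a bit is read in a fresh step with pivot $v$, the set $W$ contains an edge of $v$ if and only if this bit is $1$. So the event $W=w$ dictates the bit. Revealing the bits one at a time, we get
\[
\Pr(W=w\text{ and the walk is long})\le2^{-k}~.
\]
Given their common final state $T$, the walks $\omega$ and $\omega'$ are independent. Therefore
\begin{align*}
\Pr\left(W(\omega)=W(\omega'),\ \omega'\text{ long}\right)
&=\sum_{T}\sum_w\Pr(W=w\mid S_{\rm end}=T)\Pr(W=w,\text{ long},\ S_{\rm end}=T)\\
&\le|\Omega|\cdot2^{-k}~.
\end{align*}
This is $e^{-\Omega(\mu)}$, because $\log|\Omega|\le2h\ell L=o(k)$.
\end{proof}

\subsection{From an inverter to random preimages}
We need the lemma of \cite{IL89} in a form that applies to each function separately, so we include a proof. Let $X\subseteq\{0,1\}^w$, let $f$ be a function on $X$, and let $b\ge2$ be an integer. For uniform $x\in X$, $i\in\{1,\ldots,w+b\}$ and $A\in\mathbb F_2^{(w+b)\times w}$, define
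\[
\hat f(x,i,A)=\left(f(x),\,i,\,A,\,(Ax)_{\le i}\right)~,
\]
where $(Ax)_{\le i}$ denotes the first $i$ bits of $Ax$.

\begin{lemma}[\cite{IL89}]\label{lem:IL}
Suppose that a randomized algorithm $\mathcal I$ inverts $\hat f$ w.p. $\ge1-\xi$. Then there is a sampler that, given $f(x)$, outputs $x'$ or fails, such that $(x,x')$ is within statistical distance $2(w+b)\xi+2^{1-b}$ of $x$ together with a uniform preimage of $f(x)$. It runs in time $\poly(w,2^b)$, given oracles for $\mathcal I$, for $f$ and for membership in $X$.
\end{lemma}
\begin{proof}
On input $y$, the sampler goes over $i=w+b,\ldots,1$ and makes $2^{2b+3}$ attempts for each $i$. In an attempt, it picks uniform $A$ and $t\in\{0,1\}^i$ and calls $\mathcal I(y,i,A,t)$. At the first valid preimage $(x',i,A)$, it stops and outputs $x'$.

Fix $y$. Let $X_y=f^{-1}(y)$ and $i_0=\lceil\log|X_y|\rceil+b$. Let $\xi_y$ be the sum over $i$ of the failure probability of $\mathcal I$ conditioned on $y$ and $i$. Then $\E\xi_y\le(w+b)\xi$. We show that the output is within distance $2\xi_y+2^{1-b}$ of the uniform distribution on $X_y$. This is trivial if $\xi_y>\frac12$, so assume otherwise.

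An attempt at level $i$ outputs a given $x'\in X_y$ w.p. $2^{-i}\gamma_i(x')$, where $\gamma_i(x')$ is the probability, over $A$ and the coins, that $\mathcal I$ returns $(x',i,A)$ on $\hat f(x',i,A)$. For $i\ge i_0$, another element of $X_y$ has the same hash value as $x'$ w.p. $\le2^{-b}$. So the average of $\gamma_i$ over $X_y$ is at least $1-\xi_y-2^{-b}\ge\frac14$. As $\gamma_i\le1$, the output of a successful attempt at such a level is within distance $\xi_y+2^{-b}$ of uniform.

An attempt at level $i_0$ succeeds w.p. $\ge|X_y|2^{-i_0}/4\ge2^{-b-3}$. So the sampler goes below this level w.p. $\le e^{-2^b}\le2^{-b}$.
\end{proof}

\subsection{Wrapping up}
For a security parameter $\lambda$, let $n(\lambda)=\big\lfloor\lfloor\log\lambda\rfloor^{1/\theta}\big\rfloor$ and $b=\lceil2\log\lambda\rceil$. If $n(\lambda)=n$, then $2^{n^\theta}\le\lambda\le2^{O(n^\theta)}$. For a random hypergraph $H$ with parameter $n(\lambda)$, define
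\[
G_\lambda(H,\omega,i,A)=\big(H,\hat f_H(\omega,i,A)\big)~.
\]
Here $\omega$ is written with $w=\poly(n)=\poly(\log\lambda)$ bits.

We claim that $G$ is weakly one-way. Otherwise, some $\poly(\lambda)$ time algorithm $\mathcal I$ fails to invert $G_\lambda$ w.p. $<\lambda^{-4}$ for infinitely many $\lambda$. Let $\xi(H)$ be its failure probability conditioned on $H$. The inverter has no guarantee on the hypergraph of a satisfiable formula, but we can measure $\xi(H)$ by sampling. Consider the following algorithm on formulas with $n$ variables.
\begin{enumerate}
\item Pass to the subformula of section \ref{sec:CSP} and run the test of lemma \ref{lem:xor}. If it rejects, answer ``satisfiable''.
\item For every $\lambda$ with $n(\lambda)=n$, compute two estimates, each accurate w.p. $\ge1-2^{-\lambda}$:
\begin{enumerate}
\item An estimate $\tilde\xi$ of $\xi(H)$, up to $\lambda^{-3}$.
\item An estimate $\tilde Q$, up to $1/\lambda$, of $\E[s(\omega)s(\omega'')]$. Here $\omega''$ is the output of the sampler of lemma \ref{lem:IL} on $f_H(\omega)$, and a failure counts as $0$.
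\end{enumerate}
\item Answer ``random'' if $\tilde\xi\le2\lambda^{-3}$ and $\tilde Q\le3/\lambda$ for some $\lambda$. Otherwise answer ``satisfiable''.
\end{enumerate}
The running time is $2^{O(n^\theta)}$, and all the estimates are accurate w.p. $1-o(1)$. Assume that they are. If $\tilde\xi\le2\lambda^{-3}$, then $\xi(H)\le3\lambda^{-3}$, so the distance in lemma \ref{lem:IL} is at most $3\lambda^{-2}$. In that case,
\begin{equation}\label{eq:est}
|\tilde Q-Q|\le\lambda^{-1}+6\lambda^{-2}~.
\end{equation}

Suppose that the formula is satisfiable and that the test accepts. An answer of ``random'' would imply $Q\le5/\lambda\le5\cdot2^{-n^\theta}$, by (\ref{eq:est}). But lemma \ref{lem:Qsat} gives $Q\ge e^{-n^{\alpha^*+o(1)}}$, and $\alpha^*<\theta$. So the answer is ``satisfiable''.

Now let the formula be random, with $n=n(\lambda)$ for a value of $\lambda$ at which $\mathcal I$ fails w.p. $<\lambda^{-4}$. The test accepts w.p. $1-o(1)$. By Markov's inequality, $\xi(H)\le\lambda^{-3}$ w.p. $\ge1-1/\lambda$. Since $Q\ge0$ and $\theta<\alpha$, lemma \ref{lem:Qrand} gives $Q\le\lambda^{-2}$ w.p. $1-o(1)$. When all of these hold, $\tilde\xi\le2\lambda^{-3}$, and (\ref{eq:est}) gives $\tilde Q\le3/\lambda$. So the answer is ``random''.

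Thus the algorithm refutes for infinitely many $n$, a contradiction. Hence $G$ is weakly one-way, and one-way functions exist. \qed

\section{Proof of theorem \ref{thm:lpn}}
We select equations as in section \ref{sec:CSP} and let $s_c$ be the label of the edge $c$. For the hidden assignment $\psi$, each edge is noisy w.p. $n^{-\nu}$, independently of the other edges and of $H$.

\medskip\noindent{\bf Hashing.} If $F$ is not collision-resistant, then by lemma \ref{lem:amplify}, for infinitely many $n$ we can find w.p. $1-o(1)$ an even cover with at most $4k=n^{\alpha+o(1)}$ edges. We do so without looking at the labels. With planted labels, the cover is inconsistent w.p. $\le4kn^{-\nu}=o(1)$. With uniform labels, it is inconsistent w.p. $\frac12$. This contradicts the assumption.

\medskip\noindent{\bf Private information retrieval.} Fix a rational $\epsilon>0$ with $\alpha+2\epsilon<\min(\nu,1)$. This time, let $\ell$ be the least positive integer with $\mu\ge N^\epsilon\ell$. Then $\mu\le N^{\alpha+2\epsilon+o(1)}$, so lemma \ref{lem:walk} applies. Split the pivots into $t=\lfloor\mu/L^2\rfloor$ blocks, each with at least $N/(2t)$ pivots. Color the first $\lfloor D/2\rfloor$ edges of each pivot red and the others blue.

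As in \cite{KO97}, arrange the database in a matrix, here with $M$ rows and $t$ columns. To retrieve an entry of column $i$, proceed as follows.
\begin{enumerate}
\item The client samples a planted instance and keeps $\psi$. It negates the labels of the red edges in block $i$, and sends $H$ and the labels.
\item For each row $x\in\{0,1\}^t$, the server starts at a fixed state $S$ and goes over the blocks. In block $j$, it finds the first pivot that is active with one red and one blue edge, if there is one, and makes this move if $x_j=1$. It returns the final state and the product of the labels of the edges it used.
\item The client takes the answer for the desired row, and multiplies the returned product by $\prod_{v\in S\sd S_{\rm end}}\psi_v$.
\end{enumerate}
By (\ref{eq:parity}) and (\ref{eq:boundary}), the result is $(-1)^{x_i}$, provided that block $i$ has a suitable pivot and no used edge is noisy.

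The state at which the walk enters block $i$ is independent of the edges of that block. By lemma \ref{lem:walk}(3) and symmetry between the edges, each pivot of the block is suitable w.p. $\ge\mu/(4N)$, independently. So there is none w.p. $\le e^{-L^2/8}$. The walk does not depend on the labels, so it uses a noisy edge w.p. $\le2tn^{-\nu}=o(1)$.

If the labels were uniform, the query would be independent of $i$. Hence the privacy error is $o(1)$. The database has $U=Mt\le N^K$ bits, and the communication is $O(M\ell L)\le U\cdot N^{-\epsilon+o(1)}$. Other database sizes are handled by padding. \qed

\section{Open questions}
\begin{enumerate}
\item Does the assumption of \cite{DS14}, with polynomial hardness and an arbitrary $f(K)=\omega(1)$, imply one-way functions? Our proof of theorem \ref{thm:crh} produces polynomial size witnesses of unsatisfiability. Extending it to $3$-SAT with $d<1.4$ would therefore improve the exponent of \cite{FKO06}.
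\item Does the assumption of theorem \ref{thm:crh} imply public-key encryption? The protocol of theorem \ref{thm:lpn} has to sample planted instances, and we do not know how to obtain these from a refutation assumption.
\item Does the assumption of theorem \ref{thm:owf} imply collision-resistant hashing?
\item Does a refutation assumption imply that learning the intersection of a constant number of halfspaces is hard? Our results do not settle this question of \cite{DS14}.
\end{enumerate}

\end{document}
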